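# The complexity of $k$-NAE-SAT is the rate of satisfiability on every Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a factor graph in which every clause has $k$ variables and every variable lies in $d$ clauses, and choose only the signs of the literals at random. Krishnamurthy and Sumedha proposed that, if the graph is locally a tree, the one-step replica symmetry breaking (1RSB) complexity $\Sigma$, once negative, is the logarithm per variable of the probability that a solution exists. We prove this for $k$-NAE-SAT, for every $k$ above an absolute constant and every $d$. The graph need not be random, connected or expanding. On every locally tree-like sequence with $N\to\infty$ variables, the probability is $e^{-o(N)}$ up to the threshold of the random regular model, and $e^{N\Sigma+o(N)}$ beyond it. The threshold for satisfying all but $o(N)$ clauses is therefore the same on all these graphs.

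---

An instance of $k$-NAE-SAT consists of a factor graph $G$ and a literal assignment. The graph has a set $V$ of $N$ variables and a set $F$ of $M$ clauses, each containing $k$ distinct variables. The literal assignment puts a sign $L_{av}$ on every edge. An assignment $\sigma\in\{\pm1\}^V$ satisfies the clause $a$ if the values $L_{av}\sigma_v$, $v\in a$, are not all equal, and it is a solution if it satisfies every clause. We call $G$ $(d,k)$-regular if every variable lies in $d$ clauses. We write $p(G)$ for the fraction of literal assignments that have a solution.

When the graph is also random, the threshold is well understood. Moment methods locate it approximately [2], and the cavity method places it at the zero of the complexity, the growth rate of the number of solution clusters [3,4]. Ding, Sly and Sun confirmed this for random regular NAE-SAT with large $k$ [5], and the upper bound is known for all $k\ge3$ [6]. For random $k$-SAT the prediction was proved for large $k$ in [7], and recently for all $k\ge3$ by Achlioptas and Vorobyev [8]. These proofs all average over the graph.

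Much less is known on a given graph. For ferromagnetic Potts and random cluster models, the free energy of a locally tree-like regular graph is determined by the tree [9,10]. For spin glasses there are results under a spectral condition [11], and in the limit of large degree [12]. We know of no result that locates a 1RSB threshold on every graph with a given local limit.

Krishnamurthy and Sumedha [1] computed the fraction of satisfiable instances on finite trees with fixed leaves. They removed the surface contribution by Gujrati's prescription [13] and obtained exactly the 1RSB complexity. They proposed that on a Bethe lattice, meaning a regular graph that is locally a tree, this expression is $N^{-1}\log p(G)$ whenever it is negative.

In this paper we prove their proposal for NAE-SAT with large $k$. The closest earlier result is Theorem 2 of [5]. It gives moment bounds of the same shape as ours, averaged over the random graph, for $d$ in a window of width $2k\log2$. Here the graph is arbitrary and so is $d$. The main new difficulty is that, without expansion, two solutions may agree on one part of the graph, be opposite on a second, and be uncorrelated on a third.

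**The complexity as a probability:** Put $\varepsilon=2^{1-k}$ and $g=(1-2Q^{k-1})/(1-Q^{k-1})$. Let $Q$ be the largest solution in $[0,1/2]$ of

$$Q=\frac{1-g^{d-1}}{2-g^{d-1}},\tag{1}$$

and define

$$\Sigma=\frac dk\log(1-2Q^k)+d\log(2-g^{d-1})-(d-1)\log(2-g^d).\tag{2}$$

At the fixed point, $(1-2Q^k)(2-g^{d-1})=(1-Q^{k-1})(2-g^d)$. This identity turns (2) into Eq. (4) of [1], whose $d$ is our $d-1$, and into the rate function of [5]. Let

$$d_\pm=(1\pm0.01)\,2^{k-1}k\log2 .$$

A sequence of graphs with $N\to\infty$ is *locally tree-like* if, for every $r$, only $o(N)$ variables have a cycle within distance $r$.

**Theorem 1.** *There is $k_0$ such that, for all $k\ge k_0$, all $d\ge1$ and every locally tree-like sequence of $(d,k)$-regular factor graphs,*

$$\lim\frac1N\log p(G)=\begin{cases}\min\{0,\Sigma\},&d\ge d_-,\\ 0,&d<d_-.\end{cases}$$

For large $k$, the function $\Sigma$ of real $d$ is decreasing on $[(2^{k-1}-2)k\log2,\ 2^{k-1}k\log2]$. It has a unique zero $d_\star$ there, which is the threshold of the random regular model [5]. Moreover $d_\star/k=(2^{k-1}-\frac12)\log2-\frac14+o(1)$ as $k\to\infty$ [14].

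**Corollary 2.** *In the setting of Theorem 1:*

*(i) If $d\le d_\star$, the limit is $0$, and with probability tending to one some assignment violates only $o(N)$ clauses.*

*(ii) If $d>d_\star$, the limit is $\Sigma<0$. There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every assignment violates at least $cN$ clauses.*

The $o(N)$ in (i) is needed. For $d\ge2^{k-1}$, a component with $k$ variables and $d$ clauses is unsatisfiable with positive probability, and a locally tree-like sequence may contain a growing number of these.

The proof counts solutions that are minimal under small changes, an idea that goes back to [15]. We impose minimality by squaring a truncated inclusion-exclusion sum, as in Selberg's sieve [16]. A cluster expansion [17] then reduces the count to the trees of [1]. In the second moment we use random cluster bonds [18], and we replace expansion by enumerating a small eigenspace, as in [19].

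We first reduce to large girth. Adding a clause multiplies $p$ by a factor in $[1-\varepsilon,1]$. Suppose that a set $F_0$ of clauses meets every cycle of length at most $n$. Label the edges at $F_0$ by distinct free generators and all other edges by the identity. Choose a finite quotient of the free group in which no nonempty reduced word of length at most $n$ is trivial, and form the corresponding cover of $G$. A closed non-backtracking walk of length at most $n$ spells a nonempty reduced word, because the unlabelled edges contain no such walk. So the cover has girth greater than $n$. Apart from the lifts of $F_0$, it consists of disjoint copies of $G\setminus F_0$.

This construction has two uses. First, taking $n\to\infty$ slowly and $|F_0|=o(N)$ shows that it suffices to treat sequences whose girth tends to infinity. Second, given $G$ of large girth and $d'>d$, take $k$ copies of $G$ and put $d'-d$ new clauses on the $k$ copies of each variable. Let $F_0$ be the new clauses. The cover has degree $d'$ and large girth, and its value of $N^{-1}\log p$ is at most that of $G$. *Thus the rate cannot increase with $d$.* We will see that $\Sigma>0$ at $d=\lceil d_-\rceil$, so it suffices to treat $d\ge d_-$.

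From now on $k$ is large, $d\ge d_-$, and $R=\lfloor\text{girth}/5\rfloor\to\infty$. Terms $o(N)$ refer to this limit, with $k$ and $d$ fixed, and are uniform in everything else. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. We put

$$\kappa=\varepsilon d,\qquad\theta=\frac\varepsilon{1-\varepsilon},\qquad\beta=\frac\varepsilon{1-2\varepsilon},\qquad\Sigma_0=\log2+\frac dk\log(1-\varepsilon).$$

The expected number of solutions is $e^{N\Sigma_0}$.

**Counting one solution per cluster:** Number the variables $1,\dots,N$. The order is arbitrary for now and will be chosen in Lemma 5. Say that $v$ is *raised* in $\sigma$ if $\sigma_v\ne\sigma_{v-1}$, where $\sigma_0=1$. At the first variable where two assignments differ, exactly one of them is raised, and we call that assignment the larger. This defines a total order.

A satisfied clause $a$ is *critical* for $v$ if flipping $v$ would violate it. This happens for at most one $v$. The *view* $x_a$ is that variable, or $0$ if there is none. Given that $\sigma$ is a solution, the views are independent with law $\pi$, where $\pi(v)=\theta$ for each $v\in a$.

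For $W\subset V$ let $J(W)=\{a:x_a\in W\}$. The *pieces* of $W$ are its components when two variables are joined if they share a clause of $J(W)$. Call $W$ *loose* if every clause of $J(W)$ meets $W$ at least twice. A *move* is a nonempty loose set of at most $R$ variables whose first variable is raised. The piece of a move that contains its first variable is again a move. By the girth bound, a loose set whose pieces have size at most $R$ satisfies $|J(W)|\le|W|$.

Let $m(\Lambda)$ be the indicator that $\Lambda$ contains no move. It can only increase when a view changes from $0$ to a variable.

**Lemma 3.** *If $\sigma$ is the least solution with its values outside $\Lambda$, then $m(\Lambda)=1$. The converse holds if $|\Lambda|\le R$.*

*Proof.* Suppose that $\Lambda$ contains a move. Then it contains a move $T$ with one piece. Flip $T$. A clause that meets $T$ once is not critical for that variable, so it stays satisfied. A clause that meets $T$ at least twice belongs to $J(T)$, as otherwise there would be a short cycle. Its critical variable is flipped together with another of its variables, so their literals still differ. We have found a smaller solution. Conversely, the set on which $\sigma$ differs from a smaller solution is loose, and its first variable is raised. ∎

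Define

$$c(W)=\sum_{\Lambda\subset W}(-1)^{|W\setminus\Lambda|}m(\Lambda),\qquad\Psi(\Lambda)=\sum_{\substack{W\subset\Lambda\\ \text{all pieces of size}\le R}}c(W).$$

If $m(\Lambda)=1$, only $W=\emptyset$ contributes. Hence

$$m(\Lambda)\le\Psi(\Lambda)^2,\qquad\text{and}\qquad\Psi(\Lambda)=m(\Lambda)\ \text{ if }|\Lambda|\le R.\tag{3}$$

Also let $\Theta(\Lambda)$ count the sets $W\subset\Lambda$, including $\emptyset$, that can be partitioned into one-piece moves. It equals $1$ when $m(\Lambda)=1$.

Both $\Psi$ and $\Theta$ are sums over $W\subset\Lambda$ of a coefficient with the following properties.

- It is determined by $J(W)$, the views on $J(W)$, and the raised variables of $W$.
- It is multiplicative over the pieces of $W$, and its modulus is at most $2^{|W|}$.
- It vanishes unless $|J(W)|\le|W|$.

For $\Psi$, multiplicativity follows from $m(\Lambda)=\prod_i m(\Lambda\cap W_i)$, where $\Lambda\subset W$ and the $W_i$ are the pieces of $W$. The last property holds because $c(W)=0$ unless $W$ is loose. Indeed, a variable that violates looseness belongs to no move inside $W$.

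**$k$-NAE-SAT on the Bethe lattice:** We treat one and two assignments together. Let $\sigma,\sigma'$ be independent and uniform, and put $\tau_v=\sigma_v\sigma'_v$. Let $\chi_a$ be the indicator that $\tau$ is constant on $a$. The probability that both assignments satisfy $a$ is $(1-2\varepsilon)(1+\beta\chi_a)$. Let $\pi_\tau$ be the law of the two views $(x_a,x'_a)$ given this event. Primes refer to $\sigma'$.

For $\Lambda,\Lambda'\subset V$ and $H\subset F$, define

$$Z(\Lambda,\Lambda',H)=\mathbb E\Big[\Psi(\Lambda)^2\,\Psi'(\Lambda')^2\sum_A\prod_{a\in A}\beta\chi_a\Big].\tag{4}$$

Here $A$ ranges over the subsets of $H$ whose connected components have at most $R$ clauses. Given $\sigma,\sigma'$, the pairs of views are independent, with law $\pi_\tau$ on $H$ and $\pi\otimes\pi$ elsewhere. Expectations for one assignment are taken with $\sigma$ uniform and views of law $\pi$.

**Proposition 4.** *Let $\alpha=1/(400k)$ and $\eta=2^{-k/12}$. There are a number $s=s(k,d)$ with $|s|\le\eta$ and a set function $\zeta$ with these properties.*

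*(a) $\log\mathbb E\Phi=\zeta(V)+O(Ne^{-\alpha R})$ for $\Phi=\Psi(V)^2$, $\Psi(V)^4$ and $\Psi(V)^2\Theta(V)$.*

*(b) If $d\le d_+$ or $H=\emptyset$, then*

$$\log Z(\Lambda,\Lambda',H)=|H|\log(1+\beta\varepsilon)+\zeta(\Lambda)+\zeta(\Lambda')+o(N).$$

*(c) Removing a variable from $\Lambda$ changes $\zeta(\Lambda)$ by at most $\eta$. If $n$ clauses meet both $\Lambda$ and $V\setminus\Lambda$, then $\big|\zeta(\Lambda)-s|\Lambda|\big|\le\eta kn/d+o(N)$.*

*(d) $\Sigma_0+s=\Sigma$.*

*Proof. Polymers.* Each quantity in (a) and (b) contains at most four sums, over sets $W^1,\dots,W^4$. Let $W_1$ be the union of the sets attached to $\sigma$, and $W_2$ the union of those attached to $\sigma'$. Put $W=W_1\cup W_2$ and $n_a=|a\cap W_1|+|a\cap W_2|$.

Let $J$ be the set of clauses with $x_a\in W_1$ or $x'_a\in W_2$. We may assume $|J|\le4|W|$. For each $a\in J$ we specify which of the two events occur, and the corresponding views. There are at most $(k+1)^2$ choices, each of probability at most $\beta$.

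Write the probability that $a\notin J$ as $(1-\theta)^{n_a}(1+f_a)$. Split each $f_a$, and each probability for a clause of $J$, into two terms. The *plain* term is its value under $\pi\otimes\pi$. The *shared* term is the correction, present only if $a\in H$. Expand $\prod(1+f_a)$ as a sum over sets $B$ of clauses that meet $W$, with each clause marked plain or shared.

The *items* of a term in this expansion are the pairs $\{v,v-1\}$ for $v\in W$ and the clauses of $J$, $A$ and $B$. A *polymer* $\gamma$ is a term whose items form a connected hypergraph. Its support is the union of its items, and its size is

$$\|\gamma\|=2|W|+k(|J|+|A|+|B|).$$

Its weight $w(\gamma)$ is the expectation of the term over $\sigma,\sigma'$. Weights multiply over disjoint supports, so each of our quantities is a polymer partition function.

*Convergence.* We claim that for every variable $v$,

$$\sum_{\gamma\ni v}|w(\gamma)|\,e^{2\alpha\|\gamma\|}\le\eta/k^2.\tag{5}$$

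Let $|f_a|$ denote the sum of the moduli of the two terms. Off $H$ we have $|f_a|=O(k^2\varepsilon^2)$.

On $H$, each of the $n_a$ conditions excludes one sign pattern of $a$, up to reversal. Let $r_a$ count the conditions that are redundant, given the earlier ones and given that both assignments satisfy $a$. Then $|f_a|\le\varepsilon r_a+O(k^2\varepsilon^2)$. The conditions for one assignment are distinct. One of them can exclude the pattern that violates the other assignment only if $\tau$ is constant on $a$ apart from exactly one variable. Let $\nu_a$ indicate this event, which has probability $k\varepsilon$. It follows that $r_a\le n_a/2+\nu_a$.

Put $n=|W_1|+|W_2|\ge|W|$, and note that $e^{2\alpha k}<1.01$. Then

$$(1-\theta)^{dn}\prod_{a\cap W\ne\emptyset}(1+1.01|f_a|)\le\exp\Big(-0.49\kappa|W|+1.01\varepsilon\sum_{a\in H,\ a\cap W\neq\emptyset}\nu_a\Big).$$

We use Finner's inequality [20]: if each of a family of independent variables enters at most $d$ of the nonnegative functions $F_a$, then $\mathbb E\prod F_a\le\prod(\mathbb EF_a^d)^{1/d}$. For $d\le d_+$ it gives

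$$\mathbb E\exp\Big(1.111\,\varepsilon\sum\nu_a\Big)\le(1+k\varepsilon e^{1.111\kappa})^{|W|}\le e^{0.14\kappa|W|}.$$

Since $A$ is a forest, $\mathbb E\prod_{a\in A}\chi_a=\varepsilon^{|A|}$. Hölder's inequality with exponents $11$ and $1.1$ now yields

$$\mathbb E\Big[(1-\theta)^{dn}\prod_{a\in A}\chi_a\prod_{a\cap W\ne\emptyset}(1+1.01|f_a|)\Big]\le\varepsilon^{|A|/11}e^{-\kappa|W|/3}.\tag{6}$$

If $H=\emptyset$, this holds for all $d\ge d_-$.

Every clause of $J\cup B$ contains a variable of $W$. Group it with one such variable, and take a spanning tree on these groups and the clauses of $A$. This shows that we can keep a set $B_0\subset B$, with $|B_0|\le2(|W|+|A|)$, so that the remaining items are connected and still cover $v$. We bound $|f_a|$ by $2k\varepsilon$ on $B_0$, and sum over $B\setminus B_0$ using (6).

To count the remaining items, give each pair a reference weight $1/(15k)$ and each clause a reference weight $1/(15kd)$. The items through any variable have total reference weight at most $1/(3k)$. The usual tree bound then shows that the connected collections covering $v$ have total reference weight at most $1$.

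Compare the true weights with these, including all choices of labels and the factor $e^{2\alpha\|\gamma\|}$. Each item loses a factor at most $\kappa^C$, apart from the gain in (6). There are at most $7(|W|+|A|)$ items. So the ratio is at most

$$(\kappa^Ce^{-\kappa/3})^{|W|}\,(\kappa^C\varepsilon^{1/11})^{|A|},$$

with a larger $C$. Now $|W|+|A|\ge1$, and $\kappa=O(k)$ whenever $A\ne\emptyset$. This proves (5).

By (5), the Kotecký–Preiss theorem [17] applies with its two weight functions equal to $(\eta/k^2)\|\gamma\|$ and $\alpha\|\gamma\|$. It writes the logarithm of the partition function as a sum of terms $u(\mathcal C)$ over connected families $\mathcal C$ of polymers. Each term depends only on its family, and

$$\sum_{\mathcal C\ni v}|u(\mathcal C)|\,e^{\alpha\|\mathcal C\|}\le\eta/k^2,\tag{7}$$

where $\|\mathcal C\|$ is the sum of the sizes.

*Small sets.* Regard $(\Lambda,\Lambda',H)$ as a subset of the disjoint union of two copies of $V$ and one of $F$. A polymer occurs exactly when this subset contains its $W_1$, $W_2$, $A$ and shared clauses. Grouping the terms $u(\mathcal C)$ by these sets therefore gives the Möbius expansion of $\log Z$. By (7), the sets with more than $R$ elements contribute $O(Ne^{-\alpha R})$. The other coefficients are determined by the values of $Z$ on sets with at most $R$ elements. The same applies to the quantities in (a).

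For $|\Lambda|\le R$ we have $\Psi^2=\Psi^4=\Psi^2\Theta=m$ on $\Lambda$. Lemma 3 gives

$$z(\Lambda):=\mathbb E\,m(\Lambda)=\frac{p(\Lambda)}{2^{|\Lambda|}(1-\varepsilon)^{e(\Lambda)}}.\tag{8}$$

Here $e(\Lambda)$ is the number of clauses meeting $\Lambda$, and $p(\Lambda)$ is the probability that they can be satisfied when the other variables are fixed. Let $\varphi$ be the Möbius transform of $\log z$, and set

$$\zeta(\Lambda)=\sum_{W\subset\Lambda,\ |W|\le R}\varphi(W).$$

This proves (a).

For (b) we need to show, on sets with at most $R$ elements, that

$$Z(\Lambda,\Lambda',H)=(1+\beta\varepsilon)^{|H|}z(\Lambda)z(\Lambda').\tag{9}$$

Now every $A\subset H$ is allowed, so the sum in (4) is $\prod_{a\in H}(1+\beta\chi_a)$. Let $2^N\Gamma_\Lambda(L)$ be the number of solutions with $m(\Lambda)=1$. Since $(1-2\varepsilon)(1+\beta\varepsilon)=(1-\varepsilon)^2$, we have

$$(1-\varepsilon)^{2M}(1+\beta\varepsilon)^{-|H|}Z=\mathbb E\big[\Gamma_\Lambda(L)\Gamma_{\Lambda'}(L')\big],$$

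where $L,L'$ coincide on $H$ and are independent elsewhere. By Lemma 3, $2^N\Gamma_\Lambda$ counts the distinct restrictions of solutions to $V\setminus\Lambda$. It is therefore unchanged if we reverse all signs at a variable or at a clause. These operations act transitively on the signs of the forest $H$. So the conditional expectation of $\Gamma_\Lambda$, given those signs, is the constant $(1-\varepsilon)^Mz(\Lambda)$. This proves (9), and hence (b).

The right side of (8) is multiplicative over parts of $\Lambda$ that share no clause. Thus $\varphi$ vanishes on disconnected sets. On connected sets of size at most $R$, it agrees with the same function on the infinite $(d,k)$-regular tree. Letting $R\to\infty$ in (7) gives, on that tree,

$$\sum_{W\ni v}|W|\,|\varphi(W)|\le\eta .$$

Define $s=\sum_{W\ni v}\varphi(W)/|W|$. By symmetry of the tree, the sets $W\ni v$ that meet a given clause at $v$ at least twice have total $|\varphi|$ at most $\eta/d$. A connected set that meets both $\Lambda$ and its complement does so within some clause. These facts give (c).

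*The tree recursion.* A connected set $W$ in the tree meets exactly $(d-1)|W|+1$ clauses. Summing this identity against $\varphi$ gives

$$s=\frac dk\,\varphi_a-(d-1)\varphi_v,\qquad\varphi_a=\sum_{W\cap a\ne\emptyset}\varphi(W),\quad\varphi_v=\sum_{W\ni v}\varphi(W).$$

If $\Lambda_r$ is the ball of radius $r$ about $v$, then $\varphi_v=\lim_r\log[z(\Lambda_r)/z(\Lambda_r\setminus v)]$. Likewise $\varphi_a$ is the limit obtained by removing the variables of $a$ from balls about $a$.

We evaluate these ratios as in [1]. Let $2Q_r$ be the probability that the root of a subtree of depth $r$ with fixed leaves can take only one value, given that the subtree is satisfiable. Thus $Q_0=1/2$. A clause above $k-1$ such subtrees forbids each value of its remaining variable with probability $Q_r^{k-1}$, and never forbids both. A variable above $j$ such clauses can therefore take a given value with probability $(1-Q_r^{k-1})^j$, and both values with probability $(1-2Q_r^{k-1})^j$. Freeing this variable multiplies the probability of satisfiability by $2-g(Q_r)^j$.

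Taking $j=d-1$ shows that $Q_{r+1}$ is the right side of (1) at $Q_r$. That map is increasing, so $Q_r\downarrow Q$. A clause joining $k$ such subtrees can be satisfied with probability $1-2Q_r^k$. Hence

$$e^{\varphi_v}=\frac{2-g^d}2,\qquad e^{\varphi_a}=\frac{(1-2Q^k)(2-g^{d-1})^k}{2^k(1-\varepsilon)},$$

and (d) follows. ∎

At $d=\lceil d_-\rceil$ we have $\Sigma_0>0.006$. So $\Sigma>0$ there, as promised.

**The first moment:** The least solution of a satisfiable instance has $m(V)=1$. By (3) and Proposition 4,

$$p(G)\le e^{N\Sigma_0}\,\mathbb E\Psi(V)^2=e^{N\Sigma+o(N)}.\tag{10}$$

Together with $p\le1$, this is the upper bound in Theorem 1.

Call a solution *good* if $m(V\setminus T)=1$ for some $T$ with $|T|\le N/R$. Let $X$ be the number of good solutions. If a solution is not good, a greedy choice produces at least $N/R^2$ disjoint one-piece moves, so $\Theta(V)\ge2^{N/R^2}$. Since $N$ grows exponentially with $R$, Proposition 4(a) gives

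$$\mathbb E[\Psi(V)^2;\ \text{not good}]\le2^{-N/R^2}\,\mathbb E[\Psi(V)^2\Theta(V)]\le\tfrac12\,\mathbb E\Psi(V)^2 .$$

By Cauchy–Schwarz,

$$\mathbb EX\ge e^{N\Sigma_0}\,\frac{(\mathbb E\Psi(V)^2)^2}{4\,\mathbb E\Psi(V)^4}=e^{N\Sigma-o(N)}.\tag{11}$$

**Where two solutions agree:** We next sort the overlaps $\tau$ into $e^{o(N)}$ classes. Given $\tau$, define for $K,K'\subset V$

$$\langle K,K'\rangle=\frac1{dk}\sum_a\chi_a|a\cap K||a\cap K'|,\qquad b(K)=|K|-\langle K,K\rangle .$$

Note that $0\le\langle K,K'\rangle\le|K|$.

A *labelling* is a map $\ell:V\to\{0,\pm1\}$. The labels $\pm1$ will mark the regions where $\tau$ is mostly $\pm1$. Write

$$U=\{v:\ell_v\ne0\},\qquad V_0=V\setminus U,\qquad D=\{v\in U:\tau_v\ne\ell_v\}.$$

A clause is *mixed* if $\ell$ is not constant on it, and $\mu$ denotes the number of mixed clauses. A variable $v$ is a *break* if $v=1$ or $\ell_v\ne\ell_{v-1}$.

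**Lemma 5.** *There is a family $\mathcal L$ of $e^{o(N)}$ labellings such that each $\tau$ can be assigned an $\ell\in\mathcal L$ with*

$$|D|\le C\,b(U)/k+o(N),\tag{12}$$

$$\langle K,K\cup U\rangle\le10^{-3}\big(b(U)+|K|\big)+o(N)\quad\text{for all }K\subset V_0.\tag{13}$$

*Moreover, the variables can be ordered so that every $\ell\in\mathcal L$ has at most $12k\mu/d+o(N)$ breaks.*

*Proof.* Let $\mathsf B$ be the $N\times M$ incidence matrix. The adjacency operator of the tree has norm at most $\sqrt d+\sqrt k$, as one sees by splitting its edges into two families of disjoint stars. Counting closed walks of length $2R$ gives $\operatorname{tr}(\mathsf B^{\top}\mathsf B)^R\le N(1.5d)^R$. So only $o(N)$ eigenvalues of $\mathsf B^\top\mathsf B$ exceed $2d$. Let $\mathsf P$ project onto their eigenvectors. All eigenvalues are at most $dk$.

For $y\in[-1,1]^F$, put $h=\mathsf By/d$ and $\mathcal E(y)=(k/d)\|y\|^2-\|h\|^2$. Diagonalizing gives

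$$\|h-\mathsf{BP}y/d\|^2\le\frac{2\,\mathcal E(y)}{k-2}.$$

The vectors $\mathsf{BP}y/d$ lie in a ball of radius $\sqrt N$ in a space of dimension $o(N)$. This ball has a net of precision $o(\sqrt N)$ with $e^{o(N)}$ points. So every $y$ has a net point $\hat h$ with

$$\|h-\hat h\|^2\le5\,\mathcal E(y)/k+o(N).\tag{14}$$

Put $\delta=1/3000$. Each net point defines a labelling: $\ell_v=\operatorname{sign}\hat h_v$ if $|\hat h_v|\ge\delta/4$, and $\ell_v=0$ otherwise. These labellings form $\mathcal L$.

Given $\tau$, choose $S\subset V$ to maximize $\langle S,S\rangle-\delta|S|$. Comparing $S$ with $S\setminus v$ and with $S\cup K$ gives

$$\langle v,S\rangle\ge\delta/2\quad(v\in S),\qquad\langle K,K\cup S\rangle\le\delta|K|\quad(K\cap S=\emptyset).\tag{15}$$

If $\chi_a=1$, let $y_a$ be $|a\cap S|/k$ times the common value of $\tau$ on $a$. Otherwise let $y_a=0$. Then $h_v=\tau_v\langle v,S\rangle$, and

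$$\mathcal E(y)=\langle S,S\rangle-\sum_v\langle v,S\rangle^2\le\sum_{v\in S}\big(1-\langle v,S\rangle\big)=b(S).$$

Assign to $\tau$ the labelling given by the net point in (14). On $D$ and on $S\setminus U$ we have $|h_v-\hat h_v|\ge\delta/4$. Therefore

$$|D|+|S\setminus U|\le\frac{80}{\delta^2k}\,b(S)+o(N).$$

By (15), $b(U)\ge|U\setminus S|-\langle U\setminus S,U\rangle\ge(1-\delta)|U\setminus S|$. It follows that

$$b(S)\le|S\setminus U|+b(U)+\langle S,U\setminus S\rangle\le|S\setminus U|+2b(U).$$

For large $k$ we obtain $|D|+|S\setminus U|\le C\,b(U)/k+o(N)$, which includes (12). For $K\subset V_0$, apply (15) to $(K\cup U)\setminus S$ to get

$$\langle K,K\cup U\rangle\le|S\setminus U|+\delta|K|+\delta|U\setminus S|.$$

This implies (13).

To choose the order, orient $G$ so that the in-degree and out-degree of each node differ by at most one. Each clause $a$ fixes an out-neighbour $n(a)$. Each variable $v$ independently picks a uniform out-neighbour $a(v)$, out of at least $d/3$. Join $v$ to $n(a(v))$. Every component of the resulting graph contains a directed cycle of $G$, so there are at most $N/R$ components.

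List each component in the depth-first order of a spanning tree. The number of breaks is then at most $2\,\#\{v:a(v)\text{ is mixed}\}+N/R$. The count in braces is a sum of independent indicators with mean at most $3k\mu/d$. It exceeds twice its mean plus $u$ with probability at most $e^{-u}$. Take $u=1+\log|\mathcal L|$ and use a union bound. ∎

We use this order from now on.

**The second moment:** Put $\lambda=\log(1+\beta)$ and $\rho=\lambda d/k$. Then

$$\mathbb EX^2=e^{N\Sigma_0}\sum_\tau e^{-\rho N}\prod_a(1+\beta\chi_a)\;P_\tau,\tag{16}$$

where $P_\tau$ is the probability that $\sigma$ and $\sigma\tau$ are both good, given that both are solutions, averaged over $\sigma$. We prove that

$$\mathbb EX^2\le\exp\big(N\max\{\Sigma,2\Sigma\}+o(N)\big).\tag{17}$$

It suffices to bound the contribution of the overlaps assigned to one $\ell\in\mathcal L$. Fix $\ell$. Specifying $\tau$ on $U$ is the same as specifying $D$.

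*Step 1: the weight of an overlap, for $d\le d_+$.* Here $0.68\le\rho\le0.71$. For the clauses not contained in $U$, expand $\prod(1+\beta\chi_a)=\sum_A\prod_{a\in A}\beta\chi_a$. Given $\tau$ and $A$, we grow a set $K\subset V_0$, starting from $\emptyset$. Write $Y=U\cup K$.

An unexamined clause is *ready* if it meets $Y$, is not contained in $Y$, and has either at least $0.9k$ variables in $U$ or at least $0.05k$ variables outside $Y$. Repeat the following.

1. If some clause is ready, examine the first one, $a$, in a fixed ordering. Let $n_a\ge1$ be its number of variables outside $Y$. If $a\in A$, *accept* it and add those variables to $K$.
2. If none is ready, consider the clauses of $A$ disjoint from $Y$. If they have components with more than $R$ clauses, add to $K$ the first variable lying in such a component. Call it a *seed*. Otherwise stop.

Each seed brings at least $R$ variables into $K$ before the next seed. Indeed, the added variables form a connected set, made of clauses from the seed's component. If this set had fewer than $R$ variables, a further clause of that component would meet it exactly once, by the girth bound, and would be ready. So there are at most $N/R$ seeds. They appear in increasing order, because the large components only shrink.

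The *record* consists of the set of seeds, the values of $\tau$ on them, and the outcomes of the examinations. Together with $D$, it determines $K$, the examined clauses and $\tau$ on $Y$. Give it the weight

$$\omega=\beta^{\#\text{accepted}}\,(2/3)^{|K|}\prod_{a\text{ examined}}\big(1+\beta(2/3)^{n_a}\big)^{-1}.$$

For fixed seeds, $\omega$ is at most the probability of the outcomes when each examined clause is accepted with odds $\beta(2/3)^{n_a}$. Hence

$$\sum_{\text{records}}\omega\le e^{o(N)}.\tag{18}$$

Call a clause *complete* if it lies in the final set $Y$ and $\chi_a=1$. Define

$$t=|K|+\frac1d\sum_{a\text{ not complete}}|a\cap U|.$$

This number is determined by $D$ and the record. Also $b(U)\le t$, since a complete clause contributes at most $|a\cap K|/d$ to $b(U)$.

For an unexamined clause that meets $Y$, summing over its membership in $A$ gives at most $1+\beta\chi_a$. Put $G_a=\log(1+\beta\chi_a)$ for these clauses, which include those inside $U$. Put $G_a=\log(1+\beta(2/3)^{n_a})$ for examined clauses. We claim that

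$$\frac{G_a}\lambda\le\frac{|a\cap U|}k\Big(1-\frac14\mathbf 1\{a\text{ not complete}\}\Big)+22\chi_a\frac{|a\cap K||a\cap Y|}{k^2}+\frac{|a\cap K|}{k^3}.$$

There are four cases.

- If $a$ is complete, the left side is at most $1$ and the right side is at least $1$.
- If $a$ was examined and has at least $0.9k$ variables in $U$, the left side is at most $0.675=\frac34\times0.9$.
- If $a$ is any other examined clause, then $n_a\ge0.05k$ and the left side is at most $k^{-3}$.
- If $a$ is unexamined and not complete, we may assume $\chi_a=1$. Since it is not ready, $|a\cap Y|>0.95k$ and $|a\cap K|>0.05k$. The middle term then exceeds $1$.

Sum over $a$. By (13), $\langle K,Y\rangle\le0.002t+o(N)$. Hence

$$(3/4)^{|K|}\exp\Big(\sum_aG_a\Big)\le\exp\big(\rho|U|-t/10+o(N)\big).$$

Let $H$ be the set of clauses disjoint from $Y$. The components of $A\cap H$ have at most $R$ clauses. There are $2^{|V_0|-|K|}$ choices for $\tau$ outside $Y$, and $2^{-|K|}=(2/3)^{|K|}(3/4)^{|K|}$. All terms are nonnegative, so we may now drop every other restriction on $\tau$ outside $Y$. The contribution of $\ell$ to (16) is at most

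$$e^{N\Sigma_0+o(N)}\,(2e^{-\rho})^{|V_0|}\sum_D\sum_{\text{records}}\omega\,e^{-\rho t/200}\,\mathcal Z.\tag{19}$$

Here $\mathcal Z$ is the average, over $\tau$ outside $Y$, of $P_\tau\sum_A\prod_{a\in A}\beta\chi_a$, with $A\subset H$ as in (4). The sums in (19) include only those $D$ and records that arise from some $\tau$ assigned to $\ell$. By (12), these satisfy

$$|D|\le Ct/k+o(N).\tag{20}$$

*Step 1 for $d>d_+$.* Take $K=V_0$, $H=\emptyset$ and $t=b(U)+|V_0|$. Let the record be $\tau$ on $V_0$, with $\omega=2^{-|V_0|}$. By (13),

$$N-\langle V,V\rangle\ge t-2\langle V_0,V\rangle\ge0.998t-o(N).$$

Since $\rho\ge1.01\log2$, we obtain

$$2^{|V_0|}e^{-\rho N}\prod_a(1+\beta\chi_a)=2^{|V_0|}e^{-\rho(N-\langle V,V\rangle)}\le e^{-\rho t/200+o(N)}.$$

So (18)–(20) hold again, with $\mathcal Z=P_\tau$ and without the factor $(2e^{-\rho})^{|V_0|}$.

*Step 2: the probability that both solutions are good.* Let $I$ consist of the clauses that are mixed or meet $K\cup D$. Every clause outside $H\cup I$ lies in $U$ and has $\chi_a=1$. A mixed clause that avoids $K\cup D$ meets $U$ and is not complete. In both ranges of $d$, therefore,

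$$\mu\le|I|\le d(t+|D|)\le2dt+o(N).\tag{21}$$

Given $\sigma$ and $\tau$, each clause has $(x_a,x'_a)\ne(0,0)$ with probability at most $q=2k\beta$. We may thus cover these clauses of $I$ by a random set $I'\subset I$ that contains each clause independently with probability $q$. The set $I'$ is independent of $\sigma$, $\tau$ and the views outside $I$.

Join two variables of $D$ if they are consecutive or share a clause of $I'$. Call a component *anchored* if it contains a break or meets a mixed clause of $I'$.

*An unanchored component $T$ with $|T|\le R$ is a move for $\sigma$ or for $\sigma'$.* To see this, suppose that $a$ is critical for $u\in T$ in one of the two assignments. Then $a\in I'$, so $a$ is not mixed. On $a$, the other assignment is obtained, up to reversal, by flipping $a\cap D$. It satisfies $a$, so $a\cap D$ contains a second variable, which lies in $T$. Thus $T$ is loose for both assignments. Its first variable $v$ is not a break, and $v-1\notin D$. Hence $\tau_v\ne\tau_{v-1}$, and $v$ is raised in exactly one of them.

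Let $\mathcal A$ be the event that at most $3N/R$ components are unanchored. It follows that $\mathcal A$ holds whenever both solutions are good.

Sum over the $e^{o(N)}$ choices of the two exceptional sets in the definition of goodness. Obtain $\Lambda$ from $V$ by removing the first of these sets and all variables of $I'$. For $d\le d_+$, obtain $\Lambda'$ from $V_0$ by removing the second set, all variables of $I'$, and all $v$ for which $v$ or $v-1$ lies in $Y$. For $d>d_+$, let $\Lambda'=\emptyset$. If both solutions are good, then $m(\Lambda)m'(\Lambda')=1$.

Given $I'$, we may replace the law of the views outside $H$ by $\pi\otimes\pi$ without decreasing the expectation of this product. The reasons are as follows.

- The views on $I'$ do not affect it.
- The views on $I\setminus I'$ are zero, and $m$ is monotone.
- On the remaining clauses, $x_a$ has law $\pi$ and $x'_a$ does not affect it.

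After this replacement nothing depends on $\tau$ on $Y$, so we can average over those values too. By (3), the result is at most $Z(\Lambda,\Lambda',H)$.

Apply Proposition 4(b,c), with $|H|\le d|V_0|/k$, the bound on breaks, and (21). We obtain

$$\log Z(\Lambda,\Lambda',H)\le Ns+|V_0|\Big(s+\frac dk\log(1+\beta\varepsilon)\Big)+2k\eta|I'|+O(k\eta)t+o(N).$$

The term with $|V_0|$ is absent when $d>d_+$.

Let $\Pi(D)$ be the probability of $\mathcal A$ when every clause of $G$ belongs to $I'$ independently with probability $2q$. The event $\mathcal A$ is increasing in $I'$. Tilting the law of $I'$ by $e^{2k\eta|I'|}$ raises $q$ to at most $2q$. So

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{2k\eta|I'|}\big]\le(1+3k\eta q)^{|I|}\,\Pi(D)\le e^{O(k^3\eta)\rho t+o(N)}\,\Pi(D).$$

For large $k$, these errors use less than half of the factor $e^{-\rho t/200}$ in (19). By (20) and (21), what remains satisfies

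$$e^{-\rho t/400}\le\xi^{|D|}\,e^{-\rho\mu/(1600d)+o(N)},\qquad\xi=e^{-c\kappa}.$$

Finally, $\log2-\rho+\frac dk\log(1+\beta\varepsilon)=\Sigma_0$. Using (18), the contribution of $\ell$ is at most

$$e^{N\Sigma+|V_0|\Sigma+o(N)}\;e^{-\rho\mu/(1600d)}\sum_D\xi^{|D|}\,\Pi(D).\tag{22}$$

Again the term $|V_0|\Sigma$ is absent when $d>d_+$.

*Step 3: the sum over $D$.* On $\mathcal A$, the set $D$ can be explored from three kinds of roots: breaks, mixed clauses of $I'$, and at most $3N/R$ further variables. Use each clause at most once, adding all its undiscovered variables of $D$. This covers $D$ by a forest whose clauses belong to $I'$.

Give each variable of the forest weight $\xi$, and each clause weight $2q$. The total weight of the trees rooted at a given variable is at most any $y>0$ satisfying

$$\xi(1+y)^2\big(1+2q((1+y)^k-1)\big)^d\le y .$$

The choice $y=2\xi$ works, because $qdk\xi=O(k^2\kappa e^{-c\kappa})$ is small. Therefore

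$$\sum_D\xi^{|D|}\Pi(D)\le e^{o(N)}(1+y)^{\#\text{breaks}}\big(1+2q((1+y)^k-1)\big)^\mu\le e^{O(k^3\xi)\rho\mu/d+o(N)}.$$

For large $k$ this is absorbed by the preceding factor in (22). Since $0\le|V_0|\le N$, we have proved (17).

By (11), (17) and Cauchy–Schwarz,

$$p(G)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge e^{N\min\{0,\Sigma\}-o(N)}.$$

Together with (10), this proves Theorem 1. ∎

*Proof of Corollary 2.* The integers $\lfloor d_\star\rfloor$ and $\lfloor d_\star\rfloor+1$ lie in the interval on which $\Sigma$ is decreasing. The limit is zero at the first and negative at the second. Since it cannot increase with $d$, it takes the stated values.

Let $E$ be the least number of violated clauses. Changing the signs of one clause changes $E$ by at most one. The bounded differences inequality [21] gives $p(G)\le\exp(-2(\mathbb EE)^2/M)$. So $\mathbb EE=o(N)$ when $d\le d_\star$.

An instance with $E\le cN$ becomes satisfiable after the signs of at most $cN$ clauses are changed. Hence

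$$\mathbb P(E\le cN)\le p(G)\sum_{j\le cN}\binom Mj2^{kj}.$$

For $d>d_\star$ and small $c$, depending on $k$ and $d$, this is at most $e^{-cN}$ for large $N$. ∎

The finite-tree calculation of [1] thus gives the exact exponential fraction of satisfiable NAE-SAT instances on every regular, locally tree-like graph, when $k$ is large. We have not tried to make $k_0$ small. We have also not proved the corresponding formula of [1] for $k$-SAT. There the signs of a clause cannot all be reversed without changing the instance, so the proof of (9) does not apply. Another open question is which growth of the girth makes the instance exactly satisfiable, with high probability, for $d<d_\star$.
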